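# On the Recovery Properties of Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine whether sparse Bayesian learning, run with its standard EM iteration, shares the recovery guarantees of $\ell_1$-penalized methods. Under restricted isometry, nullspace or coherence conditions, it does not: on designs with coherence of the smallest possible order, it can discard both variables of a 2-sparse vector. On Gaussian designs, it does: it recovers all $s$-sparse vectors from $O(s\log(ep/s))$ observations at a linear rate, and with noise it converges to an estimator that attains the minimax rate.

## 1 Introduction

Sparse Bayesian learning (SBL), also known as automatic relevance determination, is the method behind the relevance vector machine [15] and a widely used alternative to basis pursuit and the Lasso. This paper asks whether it has comparable guarantees. We work in the model
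$$Y=X\beta+\xi, \tag{1.1}$$
where $X\in\mathbb R^{n\times p}$ with $p>n$, the set $S=\{j:\beta_j\neq0\}$ has at most $s$ elements, and $\xi$ is noise, possibly zero. SBL gives each coefficient a Gaussian prior with its own variance. It fits the $p$ variances by running the EM algorithm on a non-convex marginal likelihood and returns the posterior mean.

The theory of $\ell_1$-methods rests on two facts [10]. They succeed on every design with a suitable restricted isometry or nullspace property, and hence on Gaussian designs with $n\gtrsim s\log(ep/s)$. We prove that the first fact has no counterpart for SBL, while the second has one. More precisely, we construct designs with coherence at most $3/\sqrt n$ on which the estimates of both non-zero entries of $\beta=(1,1,0,\dots,0)^\top$ tend to zero. We then show that on Gaussian designs with $s\log(ep/s)\lesssim n\le p/2$, the unmodified EM iteration recovers every $s$-sparse vector. Under Gaussian noise, its limit satisfies an oracle inequality which implies the minimax rate.

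To our knowledge, both questions were open. Wipf & Rao [19] showed that, without noise, the global optimum of the SBL objective gives the sparsest solution. Wipf et al. [20] excluded bad local optima when the non-zero coefficients have sufficiently different magnitudes. Neither result says where EM ends up for a general sparse vector. Yee & Atchadé [21] obtained error rates for a thresholded SBL estimator on orthogonal designs, and Khanna & Murthy [12] studied support recovery from many jointly sparse response vectors. Other guarantees concern different algorithms. The reweighted $\ell_1$ scheme of Wipf & Nagarajan [18] inherits the guarantees of the $\ell_1$-problem that it solves first, and Ament & Gomes [1] relate a coordinate ascent scheme to stepwise regression. The EM iteration also resembles iteratively reweighted least squares [5, 13]. There, however, a single smoothing parameter is set by a rule chosen for the purpose. In SBL, its place is taken by $p$ posterior variances which evolve on their own, and our main task is to control them.

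## 2 Notation and definitions

### 2.1 Notation

We write $X_j$ for the $j$-th column of $X$. For $T\subseteq\{1,\dots,p\}$, the symbols $X_T$ and $v_T$ denote the corresponding submatrix and subvector. The Euclidean and operator norms are denoted by $\|\cdot\|$, the semidefinite order by $\preceq$, and the positive part of $x$ by $x_+$. A superscript $+$ marks the value of a quantity after one more iteration.

### 2.2 Sparse Bayesian learning

SBL goes back to the evidence framework of MacKay [14]. It was developed by Tipping [15] and applied to sparse recovery by Wipf & Rao [19]. Fix a noise parameter $\lambda\ge0$. For prior variances $\gamma\in[0,\infty)^p$, let $\Gamma=\operatorname{diag}(\gamma)$ and $W=\lambda I+X\Gamma X^\top$. The objective to be minimized is $L(\gamma)=\log\det W+Y^\top W^{-1}Y$. The posterior mean and covariance are
$$\mu=\Gamma X^\top W^{-1}Y,\qquad \Sigma=\Gamma-\Gamma X^\top W^{-1}X\Gamma .$$
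In particular, $\Sigma_{jj}=\gamma_j(1-h_j)$ with $h_j=\gamma_jX_j^\top W^{-1}X_j$. The EM algorithm is the following.

**Step 0:** Choose $\gamma_0>0$ and set $\gamma^{[0]}=(\gamma_0,\dots,\gamma_0)$.

**Step $k$:** Compute $\mu$ and $\Sigma$ at $\gamma^{[k-1]}$, and let $\gamma^{[k]}$ have the entries
$$\gamma_j^+=\mu_j^2+\Sigma_{jj}. \tag{2.1}$$

The estimate $\mu^{[k]}$ is the posterior mean at $\gamma^{[k]}$. A common variant, MacKay's update, uses $\gamma_j^+=\mu_j^2/h_j$ in place of (2.1).

For an index set $T$, put
$$W_T=\lambda I+\sum_{i\notin T}\gamma_iX_iX_i^\top,\qquad G_T=X_T^\top W_T^{-1}X_T .$$
Let $u_j=1/\gamma_j$. If $W_T$ is invertible and $\gamma_j>0$ on $T$, the Woodbury identity gives
$$\Sigma_{TT}=(G_T+\operatorname{diag}(u_T))^{-1},\qquad \mu_T=\Sigma_{TT}X_T^\top W_T^{-1}Y. \tag{2.2}$$
The case $T=\{j\}$ leads to the leave-one-out quantities of Faul & Tipping [9],
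$$a_j=X_j^\top W_{\{j\}}^{-1}X_j,\qquad b_j=X_j^\top W_{\{j\}}^{-1}Y/a_j .$$
In these terms,
$$\Sigma_{jj}=\frac1{u_j+a_j},\qquad \mu_j=\frac{a_jb_j}{u_j+a_j},\qquad u_j^+=\frac{(u_j+a_j)^2}{u_j+a_j+a_j^2b_j^2}, \tag{2.3}$$
and consequently
$$u_j+a_j-a_j^2b_j^2\le u_j^+\le u_j+a_j. \tag{2.4}$$

### 2.3 Coherence, restricted isometry and balance properties

The coherence $\omega$ of a matrix with unit columns is $\max_{i\ne j}|X_i^\top X_j|$. It bounds the restricted isometry constants, since $\|X_T^\top X_T-I\|\le|T|\omega$. It also gives $\|z_T\|_1\le|T|\omega\|z\|_1$ for every $z$ in the nullspace of $X$. A sufficiently small coherence thus implies restricted isometry and nullspace properties of any prescribed order and strength.

Our positive results use a further property. For $\lambda,\varepsilon\ge0$, not both zero, let
$$g(\lambda,\varepsilon)=n^{-1}\operatorname{tr}(\lambda I+\varepsilon XX^\top)^{-1}.$$

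**Definition 1.** *Let $p\ge2n$. The matrix $X$ is $(s,\eta)$-balanced if the following holds for all such $\lambda,\varepsilon$, all $T$ with $|T|\le3s$ and all weights $\gamma_i\in[\varepsilon,(1+\eta)\varepsilon]$, $i\notin T$, where $g=g(\lambda,\varepsilon)$:*

- (B1) $\frac p{16n}I\preceq X_{T^c}X_{T^c}^\top\preceq\frac{4p}nI$;
- (B2) $\|G_T-gI\|\le2\eta g$;
- (B3) *any two diagonal entries of $G_T$ differ by at most $0.97\,\eta g$.*

By (B1), $g$ lies between $1/4$ and $16$ times $(\lambda+\varepsilon p/n)^{-1}$, and
$$\|W_T^{-1}\|\le64g,\qquad \varepsilon g\le16n/p\le8,\qquad \lambda g\le1. \tag{2.5}$$
For $\varepsilon=0$, condition (B2) is the restricted isometry property $\|X_T^\top X_T-I\|\le2\eta$.

## 3 The main results

Our first result shows that incoherence does not ensure recovery by SBL.

**Theorem 1.** *For every prime $\ell\ge41$, there is a matrix $X\in\mathbb R^{n\times p}$ with $n=2\ell$, $p=\ell^2+2$, unit columns and coherence at most $3/\sqrt n$ which has the following property. Let $\beta=(1,1,0,\dots,0)^\top$ and $Y=X\beta$. For all $\gamma_0\ge1/p$ and all $\lambda\in[0,1/(32n^2)]$, both the EM update and MacKay's update give*
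$$0\le\mu_1^{[k]}=\mu_2^{[k]}\le\frac1{2n}\ \text{ for all }k,\qquad \mu_1^{[k]}=\mu_2^{[k]}\to0\ \text{ as }k\to\infty .$$

The next two results concern the EM update, and $C,c>0$ denote absolute constants. We assume that $X$ has independent $N(0,1/n)$ entries, that $1\le s\le p$, and that
$$Cs\log(ep/s)\le n\le p/2,\qquad \gamma_0\ge\frac{n\|Y\|^2}{ps}. \tag{3.1}$$
The condition on the starting value holds, for instance, whenever $\gamma_0\ge\|Y\|^2$.

**Theorem 2.** *Let $\xi=0$ and $\lambda=0$. With probability at least $1-e^{-cn}$, simultaneously for all $\beta$ with $|S|\le s$, all $\gamma_0$ as in (3.1) and all $k\ge0$,*
$$\|\mu^{[k]}-\beta\|^2\le Cs\gamma_0\Big(\frac pn\Big)^2\Big(1+\frac n{8p}\Big)^{-k}.$$

**Theorem 3.** *Fix $\beta$ with $|S|\le s$, and let $\xi\sim N(0,\sigma^2I)$ with $\sigma>0$ be independent of $X$. Let $\lambda\ge C\sigma^2\log(ep/s)$ and $x\ge0$. With probability at least $1-2e^{-cn}-e^{-x}$, the sequence $\mu^{[k]}$ converges, and its limit satisfies*
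$$\|\mu^{[\infty]}-\beta\|^2\le C\Big(\sigma^2(s+x)+\sum_{j\in S}\min\Big\{\beta_j^2,\frac{\lambda^2}{\beta_j^2}\Big\}\Big).$$

### 3.1 Discussion of Theorems 1–3

By the Welch bound [10], the coherence in Theorem 1 has the smallest possible order. On these designs, basis pursuit recovers all vectors with fewer than $(1+\sqrt n/3)/2$ non-zero entries [8], which includes $\beta$. In view of Section 2.3, no restricted isometry or nullspace property of fixed order and strength guarantees that SBL recovers 2-sparse vectors. Early stopping does not help either, since the bound holds at every iteration.

Inequality (2.4) explains the difference between the theorems. Apart from a term driven by the data, each step adds $a_j$ to the prior precision of variable $j$. In Theorem 1, only the two active columns have a component along $X_1-X_2$. This makes their increments large, and they are pruned before the data can support them. On a balanced design, (B3) says that a relative spread $\eta$ among the precisions causes a strictly smaller spread among the increments. Almost all inactive variables therefore share one prior variance, which decreases gradually and acts as a threshold.

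Theorem 2 matches the sample size of basis pursuit up to a constant. In Theorem 3, each term of the sum is at most $\lambda$. The choice $\lambda\asymp\sigma^2\log(ep/s)$ thus gives the minimax rate $\sigma^2s\log(ep/s)$; see [3] for the lower bound. If all non-zero coefficients exceed $\lambda/\sigma$ in modulus, the bound becomes $\sigma^2(s+x)$ up to a constant. This is the rate of least squares on the true support, which is also known to be attainable with concave penalties [22].

The constants in our proofs are large, and we have not optimized them. Theorem 3 treats $\lambda$ as a fixed tuning parameter and does not cover its estimation within EM. Finally, Theorem 2 is false for MacKay's update. To see this, let $P=X^\top(XX^\top)^{-1}X$ and $\beta=(P_{12},-P_{11},0,\dots,0)^\top$. Then $\beta_1\neq0$ almost surely, but $\mu^{[0]}_1=0$, so that this update removes the first variable for good.

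### 3.2 Proof of Theorem 1

We let the inactive columns have a component along the sum of the active ones, and we exhibit a region which the iteration cannot leave. An argument of this form was used by Vogt [17] for $L_2$Boosting under a nullspace condition.

Let $m=\ell^2$. We use real versions of the discrete chirps [2]. For each pair $(y,z)\in\mathbb Z_\ell^2$, form the unit vector in $\mathbb R^{n-2}$ with the entries
$$\frac{\cos(2\pi(yt^2+zt)/\ell)}{\sqrt{\ell-1}},\quad \frac{\sin(2\pi(yt^2+zt)/\ell)}{\sqrt{\ell-1}},\qquad t=1,\dots,\ell-1,$$
and call these vectors $f_3,\dots,f_p$. The characters $(y,z)\mapsto e^{\pm2\pi i(yt^2+zt)/\ell}$ are non-trivial and pairwise distinct. Their orthogonality gives
$$\sum_jf_j=0,\qquad \sum_jf_jf_j^\top=\frac m{n-2}I .$$
Since quadratic Gauss sums have modulus $\sqrt\ell$, we also have $|f_i^\top f_j|\le(\sqrt\ell+1)/(\ell-1)$ for $i\ne j$.

Place the $f_j$ in the last $n-2$ coordinates of $\mathbb R^n$. Let $X_1,X_2$ be the first two standard basis vectors, put $v_\pm=(X_1\pm X_2)/\sqrt2$ and $\rho=2/\sqrt\ell$, and define
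$$X_j=\rho v_++\sqrt{1-\rho^2}\,f_j,\qquad 3\le j\le p .$$
All columns have unit norm. For $\ell\ge41$, the coherence is at most
$$\max\Big\{\sqrt{2/\ell},\ \frac4\ell+\frac1{\sqrt\ell-1}\Big\}\le\frac3{\sqrt n}.$$

Suppose that $\gamma_1=\gamma_2=\alpha>0$ and $\gamma_3=\dots=\gamma_p=\varepsilon>0$. Put $\tau=m\rho^2\varepsilon=2n\varepsilon$ and $D=\lambda+\alpha+\tau$. Then $W$ has the eigenvalue $D$ on $v_+$, the eigenvalue $\lambda+\alpha$ on $v_-$, and the eigenvalue $\lambda+\varepsilon(1-\rho^2)m/(n-2)$ on the remaining coordinates. As $Y=\sqrt2v_+$, we obtain for $j\ge3$ that
$$\mu_1=\mu_2=\frac\alpha D,\qquad h_1=h_2\ge\frac{\alpha}{2(\lambda+\alpha)},\qquad m\rho^2\mu_j^2=\frac{2\tau^2}{mD^2},\qquad h_j\le\frac nm\le\frac1{16}. \tag{3.2}$$
Neither $\mu_j$ nor $h_j$ depends on $j\ge3$. Both updates therefore preserve the form of $\gamma$.

**Lemma 1.** *Suppose that*
$$\tau\ge\frac1{2n},\qquad \alpha\le\frac\tau{2n}. \tag{3.3}$$

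(a) *If also $\alpha\le\tau^2/8$, the EM update preserves all three inequalities, and $\alpha^+\le\alpha-\alpha^2/(4(\lambda+\alpha))$.*

(b) *MacKay's update preserves (3.3), and $\alpha^+/\tau^+\le\frac9{16}\,\alpha/\tau$.*

At the start, $\alpha=\gamma_0$ and $\tau=4\ell\gamma_0$. All three inequalities hold because $\gamma_0\ge1/(2\ell^2)$. By Lemma 1, $\mu_1^{[k]}\le\alpha/\tau\le1/(2n)$ in every step. Under the EM update, $\alpha$ decreases to zero while $\tau\ge1/(2n)$. Under MacKay's update, $\alpha/\tau\to0$ geometrically. Theorem 1 thus follows from the lemma.

**Proof of Lemma 1.** Whenever $\tau\ge1/(2n)$, the assumption on $\lambda$ gives
$$\lambda\le\min\{\tau^2/8,\ \tau/(16n)\}. \tag{3.4}$$
In particular, $D\le2\tau$.

(a) By (3.2), $\tau^+\ge(1-n/m)\tau+1/(2m)$. Hence $\tau^+\ge1/(2n)$ and $\tau^+\ge15\tau/16$. Since $D^2\ge\tau^2\ge4(\lambda+\alpha)$,
$$\alpha^+\le\alpha-\frac{\alpha^2}{2(\lambda+\alpha)}+\frac{\alpha^2}{D^2}\le\alpha-\frac{\alpha^2}{4(\lambda+\alpha)}.$$
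If $\alpha\ge\lambda$, then $\alpha^+\le7\alpha/8$, and both upper bounds on $\alpha$ persist because $7/8\le(15/16)^2$. If $\alpha<\lambda$, then $\alpha^+<\lambda$, and they follow from (3.4) applied to $\tau^+$.

(b) By (3.2), $\tau^+\ge2\tau^2/(nD^2)\ge1/(2n)$ and $\alpha^+\le2\alpha(\lambda+\alpha)/D^2$. Therefore
$$\frac{\alpha^+}{\tau^+}\le\frac{n(\lambda+\alpha)}\tau\cdot\frac\alpha\tau\le\frac9{16}\cdot\frac\alpha\tau.\qquad\square$$

### 3.3 Proof of Theorem 2

We use three lemmas. The last two are deterministic. They allow for noise, so that they also serve for Theorem 3.

**Lemma 2.** *For each $\eta\in(0,10^{-3}]$, there are $C_0\ge1$ and $c_0>0$ with the following property. If $C_0s\log(ep/s)\le n\le p/2$, a matrix with independent $N(0,1/n)$ entries is $(s,\eta)$-balanced with probability at least $1-e^{-c_0n}$.*

In Lemmas 3 and 4, $X$ is $(s,\eta)$-balanced with $\eta\le10^{-3}$, and (1.1) holds with $|S|\le s$. We write $d_j=b_j-\beta_j$.

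**Lemma 3.** *Let $\lambda,\varepsilon\ge0$, not both zero, and $g=g(\lambda,\varepsilon)$. Suppose that $\gamma_j\ge\varepsilon$ for all $j$ and that*
$$A=\{j\notin S:\gamma_j>(1+\eta)\varepsilon\}$$
*has fewer than $s$ elements. Let $T\supseteq S\cup A$ with $|T|\le3s$. Then:*

(a) $|a_j-g|\le3\eta g$ *and* $|a_j-a_l|\le0.98\,\eta g$ *for all* $1\le j,l\le p$.

(b) $\|d_T\|\le6\eta\|(\beta-\mu)_T\|+2g^{-1}\|X_T^\top W_T^{-1}\xi\|$.

(c) *If $\varepsilon>0$ and $V=\sum_{j\in S}\beta_j^2\min\{1,u_j/g\}$, then*
$$\|(\beta-\mu)_T\|\le\sqrt V+\|d_T\|,\qquad \|d_T\|\le7\eta\sqrt V+25\|\xi\|.$$

Along the EM iteration, define
$$U_0=1/\gamma_0,\qquad U_{k+1}=U_k+\max_ja_j^{[k]} .$$
By (2.4), $u_j^{[k]}\le U_k$ for all $j$ and $k$. Let $g_k$, $A_k$ and $V_k$ be the quantities of Lemma 3 for $\gamma=\gamma^{[k]}$ and $\varepsilon=1/U_k$.

**Lemma 4.** *Let $K=2\cdot10^6$, and let $\eta$ be a sufficiently small absolute constant. If $\|\xi\|^2\le\eta^2s\lambda$ and $\gamma_0\ge n\|Y\|^2/(ps)$, then for all $k\ge0$,*
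$$|A_k|<s,\qquad \sum_{t=0}^kg_t^2V_t\le8KsU_{k+1}.$$

From now on, $\eta$ is the constant of Lemma 4. To deduce Theorem 2, suppose that $X$ is balanced and let $\lambda=0$ and $\xi=0$. Then $nU_k/(4p)\le g_k\le8U_k$. Lemma 3(a) gives
$$\Big(1+\frac n{8p}\Big)U_k\le U_{k+1}\le17U_k,$$
and Lemma 4 yields
$$V_k\le\frac{8KsU_{k+1}}{g_k^2}\le2176\,Ks\gamma_0\Big(\frac pn\Big)^2\Big(1+\frac n{8p}\Big)^{-k}.$$

Consider step $k$ and take $T=S\cup A_k$. By Lemma 3(c), $\|(\beta-\mu)_T\|^2\le4V_k$. The vector $r=W^{-1}Y$ satisfies $\mu_i=\gamma_iX_i^\top r$ and $W_Tr=Y-X_T\mu_T=X_T(\beta-\mu)_T$. Hence
$$\sum_{i\notin T}\frac{\mu_i^2}{\gamma_i}=r^\top W_Tr=(\beta-\mu)_T^\top G_T(\beta-\mu)_T\le8g_kV_k .$$
Since $\gamma_i\le2/U_k$ outside $T$, it follows that $\|\mu_{T^c}\|^2\le128V_k$. Thus $\|\mu^{[k]}-\beta\|^2\le132V_k$. Together with Lemma 2, this proves Theorem 2, given the three lemmas.

**Proof of Lemma 2.** Let $\delta>0$ be small in terms of $\eta$, and let $C_0$ be large in terms of $\delta$. The constants in $O(\delta)$ below are absolute. By homogeneity, we may assume that $\lambda\in[0,1]$ and $\varepsilon=(1-\lambda)n/p$. For $|T|\le3s$, put $p'=p-|T|\ge0.99p$ and
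$$Z=\sqrt{n/p}\,X_{T^c},\qquad M=(\lambda I+(1-\lambda)ZZ^\top)^{-1},\qquad v_j=Z^\top MX_j\quad(j\in T).$$
For fixed $T$ and $\lambda$, consider the following three events.

(i) *The singular values of $Z$ lie in $[1/4,2]$.* The singular values of an $n\times p'$ standard Gaussian matrix lie within $\sqrt n+t$ of $\sqrt{p'}$ with probability at least $1-2e^{-t^2/2}$ [6]. We take $t=0.03\sqrt p$. On this event, $\|M\|\le16$.

(ii) *For $Q=M$ and for $Q=MZZ^\top M$, we have $\|X_T^\top QX_T-n^{-1}\operatorname{tr}(Q)I\|\le\delta$.* Condition on a matrix $Z$ satisfying (i). Then $\|Q\|\le1024$, and $X_T$ is independent of $Q$. The Hanson–Wright inequality and a $1/4$-net of the sphere [16, Theorem 6.2.1 and Section 4.4] bound the failure probability by $4\cdot9^{3s}e^{-c'\delta^2n}$, with $c'>0$ absolute.

(iii) *For each $j\in T$, at least three quarters of the entries of $v_j$ satisfy $v_{ji}^2\ge0.08\|v_j\|^2/p'$.* Multiplying $Z$ on the right by an orthogonal matrix changes neither its law nor $M$. So the direction of $v_j$ is distributed as that of a standard Gaussian vector $N\in\mathbb R^{p'}$. Since $\mathbb P(|N_1|\ge0.3)>0.76$, Chernoff bounds show that, outside an event of probability exponentially small in $p'$, we have $\|N\|^2\le1.1p'$ and $N_i^2\ge0.09$ for three quarters of the indices.

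Take a union bound over all $T$ and over a $\delta$-net of values $\lambda\in[0,1]$ which contains $1$. All these events then hold together with probability at least $1-e^{-c_0n}$. Event (i) gives (B1).

The matrix $M-(\lambda I+\varepsilon XX^\top)^{-1}$ is positive semidefinite, with rank at most $3s$ and norm at most $16$. Hence $|n^{-1}\operatorname{tr}M-g|\le48s/n\le\delta$, and (ii) gives
$$\|X_T^\top MX_T-gI\|=O(\delta). \tag{3.5}$$
For $j,l\in T$, at least half of the indices satisfy the bound in (iii) for both $v_j$ and $v_l$. Moreover, $|\|v_j\|^2-\|v_l\|^2|\le2\delta$ by (ii). Therefore
$$\sum_i(v_{ji}^2-v_{li}^2)_+=\|v_j\|^2-\sum_i\min\{v_{ji}^2,v_{li}^2\}\le0.96\|v_j\|^2+\delta .$$
As $(1-\lambda)\|v_j\|^2\le X_j^\top MX_j$, we obtain
$$(1-\lambda)\sum_i(v_{ji}^2-v_{li}^2)_+\le0.96g+O(\delta). \tag{3.6}$$
By (ii) with $\lambda=1$, we have $\|X_T\|\le2$. By (i), $M$ and $g$ are Lipschitz functions of $\lambda$ with an absolute constant. So (3.5) and (3.6) extend from the net to all $\lambda\in[0,1]$.

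Now take weights as in Definition 1. Then $W_T=M^{-1}+H$, where $H=\eta(1-\lambda)Z\operatorname{diag}(w)Z^\top$ for some $w\in[0,1]^{p'}$. Since $0\preceq H\preceq\eta M^{-1}$,
$$\frac M{1+\eta}\preceq W_T^{-1}\preceq M,\qquad 0\preceq W_T^{-1}-M+MHM\preceq\eta^2M .$$
Recall that $g\ge1/4$. For small $\delta$, the first relation and (3.5) give (B2). Since $X_j^\top MHMX_j=\eta(1-\lambda)\sum_iw_iv_{ji}^2$, the second relation, (3.5) and (3.6) give
$$(G_T)_{ll}-(G_T)_{jj}\le(0.96\eta+\eta^2)g+O(\delta)\le0.97\,\eta g .$$
This is (B3). $\square$

**Proof of Lemma 3.** When applying (2.2), we may assume that the variances inside the index set are positive. Indeed, they can vanish only if $\varepsilon=0$. In that case $\lambda>0$, so $a_j$, $b_j$ and $\mu$ are continuous in $\gamma$, while $W_T$ and $G_T$ do not depend on $\gamma_T$.

(a) Let $T'=S\cup A\cup\{j,l\}$, which has at most $3s$ elements. By (2.2) and (2.3), $u_j+a_j$ is the Schur complement of $G_{T'}+\operatorname{diag}(u_{T'})$ at the entry $(j,j)$. By (B2), the off-diagonal part of row $j$ has norm at most $2\eta g$, and the complementary block has eigenvalues at least $(1-2\eta)g$. Hence
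$$0\le(G_{T'})_{jj}-a_j\le5\eta^2g .$$
The same holds for $l$, and (a) follows from (B2) and (B3).

(b) Put $\zeta=X_T^\top W_T^{-1}\xi$. By (2.2), $\operatorname{diag}(u_T)\mu_T=G_T(\beta-\mu)_T+\zeta$. Since $a_jb_j=(u_j+a_j)\mu_j$, this is equivalent to
$$\operatorname{diag}(a_T)\,d_T=(G_T-\operatorname{diag}(a_T))(\beta-\mu)_T+\zeta .$$
The matrix on the right has norm at most $5\eta g$, and $a_j\ge(1-3\eta)g$. This gives (b).

(c) By (2.3),
$$\beta_j-\mu_j=\frac{u_j}{u_j+a_j}\beta_j-\frac{a_j}{u_j+a_j}d_j .$$
Moreover, $(u_j/(u_j+a_j))^2\le\min\{1,u_j/(4a_j)\}\le\min\{1,u_j/g\}$. This proves the first bound. By (2.5), $\|\zeta\|^2\le\|G_T\|\,\xi^\top W_T^{-1}\xi\le128g^2\|\xi\|^2$. Inserting both estimates into (b) proves the second bound. $\square$

**Proof of Lemma 4.** We use induction, starting from $A_0=\emptyset$. Suppose that $|A_t|<s$ for all $t\le k$. For these $t$, Lemma 3(c) and $\lambda g_t\le1$ give
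$$g_t^2\|d_T^{[t]}\|^2\le700\eta^2(g_t^2V_t+sg_t)\qquad\text{if }T\supseteq S\cup A_t,\ |T|\le3s. \tag{3.7}$$
By Lemma 3(a),
$$\sum_{t=0}^kg_t\le\frac{U_{k+1}-U_0}{1-3\eta}. \tag{3.8}$$

*The active variables.* Fix $t\le k$ and $j\in S$, and drop both indices. We claim that
$$\Delta:=\beta^2\big(u^+g^+-ug+\min\{ug,g^2\}\big)\le K(g+g^2d^2). \tag{3.9}$$
We have $g/2\le a\le2g$ and $u^+\le U^+\le U+2g\le17U$. The definition of $g$ gives $g\le g^+\le gU^+/U$. Hence $g^+\le17g$ and $u^+(g^+-g)\le34g^2$. Together with (2.4), this yields
$$\Delta\le\beta^2\big(g(u^+-u)+35g^2\big)\le37\beta^2g^2. \tag{3.10}$$
This proves (3.9) if $|d|\ge|\beta|/2$ or $g\beta^2\le1200$. Otherwise $|b|\ge|\beta|/2$, so that $a^2b^2\ge g^2\beta^2/16\ge75g$. Two cases remain.

(A) If $u\le75g$, then (2.3) gives $u^+\le(u+a)^2/(a^2b^2)\le16\cdot77^2/\beta^2$. Therefore $\Delta\le\beta^2u^+g^+\le Kg$.

(B) If $u>75g$, then
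$$u+a-u^+=\frac{(u+a)a^2b^2}{u+a+a^2b^2}\ge\tfrac12\min\{u+a,\,a^2b^2\}\ge37g .$$
Hence $u^+-u\le-35g$, and (3.10) gives $\Delta\le0$.

This proves (3.9). Let $\Phi_t=g_t\sum_{j\in S}\beta_j^2u_j^{[t]}\ge0$. We sum (3.9) over $S$ and apply (3.7). If $700K\eta^2\le1/2$, we get
$$\Phi_{t+1}-\Phi_t+\tfrac12g_t^2V_t\le2Ksg_t. \tag{3.11}$$
By restricted isometry, $\|\beta\|^2\le4\|Y\|^2+4\|\xi\|^2$. By (2.5) and the assumptions, $g_0\|Y\|^2\le16s$ and $g_0\|\xi\|^2\le\eta^2s$. Thus $\Phi_0=g_0U_0\|\beta\|^2\le65sU_0$. Summing (3.11) and using (3.8), we arrive at
$$\sum_{t=0}^kg_t^2V_t\le130sU_0+8Ks(U_{k+1}-U_0)\le8KsU_{k+1}. \tag{3.12}$$

*The inactive variables.* Suppose that $A_{k+1}$ contains a set $J$ of $s$ elements. For $j\in J$, we have $b_j=d_j$. By (2.4) and Lemma 3(a), the difference $U_t-u_j^{[t]}$ starts at zero and grows by at most $0.98\eta g_t+4g_t^2(d_j^{[t]})^2$ from step $t$ to step $t+1$. We sum over $t\le k$ and $j\in J$, and use (3.7) with $T=S\cup A_t\cup J$. By (3.8) and (3.12),
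$$\sum_{j\in J}\big(U_{k+1}-u_j^{[k+1]}\big)\le sU_{k+1}\Big(\frac{0.98\eta}{1-3\eta}+2800(8K+2)\eta^2\Big).$$
By the definition of $A_{k+1}$, the left-hand side exceeds $sU_{k+1}\eta/(1+\eta)$. For a sufficiently small absolute constant $\eta$, this is a contradiction. Hence $|A_{k+1}|<s$, which completes the induction. $\square$

### 3.4 Proof of Theorem 3

*The probability bounds.* Let $\bar s$ be the largest integer in $[1,p]$ with $C_0\bar s\log(ep/\bar s)\le n$. For large $C$, we have $s\le\bar s<p$, and maximality gives $n\le2C_0\bar s\log(ep/s)$. With probability at least $1-2e^{-cn}$, the matrix $X$ is $(\bar s,\eta)$-balanced and
$$\|\xi\|^2\le2n\sigma^2\le\eta^2\bar s\lambda .$$
Lemma 4 then applies with $\bar s$ in place of $s$, so that $|A_k|<\bar s$ for all $k$.

Condition on a balanced $X$, and let $F\subseteq S^c$ with $|F|<\bar s$. Then $\|X_{S\cup F}^\top\xi\|^2$ is at most $2\sigma^2$ times a chi-squared variable with at most $s+|F|$ degrees of freedom. We have $\mathbb Ee^{\chi_q^2/4}=2^{q/2}$, and $\eta^2\lambda\ge8\sigma^2\log(ep/s)$ for large $C$. By Markov's inequality, the bound
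$$\|X_{S\cup F}^\top\xi\|^2\le\eta^2\lambda|F|+8\sigma^2(s+x) \tag{3.13}$$
fails for some such $F$ with probability at most
$$2^{s/2}e^{-s-x}\Big(1+\frac{\sqrt2\,s}{ep}\Big)^p\le e^{-x}.$$
We work on the event where all these bounds hold.

*Convergence.* The update (2.1) can be written as
$$\gamma_j^+=\gamma_j+\gamma_j^2\Psi_j,\qquad \Psi_j=(X_j^\top W^{-1}Y)^2-X_j^\top W^{-1}X_j=\frac{a_j(a_jb_j^2-1-a_j\gamma_j)}{(1+a_j\gamma_j)^2}. \tag{3.14}$$
As $\lambda>0$, this map is continuous on $[0,\infty)^p$. The EM inequality [7] reads
$$L(\gamma^+)-L(\gamma)\le\sum_{j:\gamma_j>0}\Big(\log\frac{\gamma_j^+}{\gamma_j}+1-\frac{\gamma_j^+}{\gamma_j}\Big),$$
so $L$ decreases strictly unless $\gamma^+=\gamma$. Moreover, $L(\gamma)\to\infty$ as $\|\gamma\|\to\infty$. The sequence $\gamma^{[k]}$ is therefore bounded, and all of its cluster points are fixed points. It follows that $\gamma^{[k+1]}-\gamma^{[k]}\to0$, so the set of cluster points is connected.

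Since $g_k\ge g_0>0$, we have $U_k\to\infty$. An index outside $S$ whose variance has a positive limit along a subsequence thus eventually belongs to $A_k$ along that subsequence. Hence every cluster point has fewer than $\bar s$ positive entries outside $S$.

By (3.14), the fixed points with support $T$ are the zeros of $(\Psi_j)_{j\in T}$, viewed as a function of $\gamma_T\in(0,\infty)^T$. Let $|T|\le2\bar s$, so that $X_T$ has full column rank. At a zero, $X_j^\top W^{-1}Y\ne0$ for $j\in T$. The derivative with respect to $Y$ has the rows $2(X_j^\top W^{-1}Y)X_j^\top W^{-1}$ and is thus surjective. By the parametric transversality theorem [11, Chapter 2, §3], for almost every $Y$ the derivative with respect to $\gamma_T$ is invertible at all zeros. These zeros are then isolated, and so there are at most countably many.

Given $X$, the vector $Y$ has a density. The set of cluster points is therefore almost surely countable. Being connected, it is a single point. Hence $\gamma^{[k]}$ and $\mu^{[k]}$ converge.

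*The error at the limit.* From now on, all quantities are evaluated at the limit. If $\gamma_j>0$, then (3.14) gives $a_jb_j^2=1+a_j\gamma_j>1$, and so $\mu_j=b_j-1/(a_jb_j)$. If $\gamma_j=0$, then $\mu_j=0$. In this case $a_jb_j^2\le1$, since otherwise the positive sequence $\gamma_j^{[k]}$ would eventually increase. Thus $\mu_j$ arises from $b_j$ by the non-negative garrote rule [4], and
$$|b_j-\mu_j|=\psi_j(b_j),\qquad \psi_j(b)=\min\Big\{|b|,\frac1{a_j|b|}\Big\}.$$
The function $\psi_j$ is 1-Lipschitz with $\psi_j(0)=0$.

Let $F=\{j\notin S:\gamma_j>0\}$ and $T=S\cup F$. We apply Lemma 3 with $\bar s$ in place of $s$ and with $\varepsilon=0$, so that $g=1/\lambda$ and $W_T=\lambda I$. Part (a) gives $1/(2\lambda)\le a_j\le2/\lambda$. Put $B^2=\sum_{j\in S}\min\{\beta_j^2,\lambda^2/\beta_j^2\}$. Since $|\beta_j-\mu_j|\le2|d_j|+\psi_j(\beta_j)$ and $\beta-\mu$ is supported on $T$,
$$\|\beta-\mu\|\le2\|d_T\|+2B. \tag{3.15}$$
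For $j\in F$, we have $d_j^2=b_j^2>1/a_j\ge\lambda/2$. Hence $\lambda|F|\le2\|d_T\|^2$. Combining this with Lemma 3(b), (3.13) and (3.15), we obtain
$$\|d_T\|\le6\eta\|\beta-\mu\|+2\|X_T^\top\xi\|\le15\eta\|d_T\|+12\eta B+6\sigma\sqrt{s+x}.$$
Consequently, $\|d_T\|\le B+7\sigma\sqrt{s+x}$, and Theorem 3 follows from (3.15). $\square$
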